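# A Short Proof of the Orthogonality Advantage of the BFGS Update over the DFP Update

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider one quasi-Newton step on a strictly convex quadratic function, followed by either the Broyden–Fletcher–Goldfarb–Shanno (BFGS) or the Davidon–Fletcher–Powell (DFP) update of the same positive definite matrix. Krutikov, Tovbis, Stanimirović, Kazakovtsev, and Karabašević compared the outcomes in coordinates where the Hessian is the identity, assuming that the gradient is not an eigenvector of the matrix. Their theorem gives both new descent directions and shows that the BFGS direction is at least as close to orthogonal to the previous step as the DFP direction. It also shows that only DFP lowers the trace on the orthogonal complement of the step. We derive all three statements from one projection identity and the Pythagorean theorem, for every positive step length, and we correct a sign and a normalization in the published direction formulas. The comparison extends to the convex Broyden family and, in a metric satisfying the secant equation, to steps of positive curvature on differentiable functions.

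**Keywords:** quasi-Newton method; BFGS update; DFP update; inexact line search; orthogonal projection

**MSC:** 90C53

## 1. Introduction

Quasi-Newton methods (QNMs) minimize a smooth function without constraints by building an approximation of the inverse Hessian from gradient differences [1]. The earliest updating formula is DFP [2,3], and the one usually preferred in practice is BFGS [4–7].

With an exact line search, the two formulas differ little. Shanno and Kettler [8] showed that the parameter of the family joining them affects only the length of the search vector, and Dixon [9] proved that the iterates coincide. Explicit length factors can be found in [10,11]. Nazareth [12] obtained an analogue of Dixon's theorem for inexact searches by modifying the search directions.

With an inexact search, the unmodified methods behave differently. Powell [13] exhibited the difference on quadratic functions with unit steps. The convergence theorem of Byrd, Nocedal, and Yuan [14] covers the convex Broyden family except for DFP. Liu et al. [15] recently showed that DFP can fail on a strongly convex function under the strong Wolfe conditions.

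Krutikov et al. [16] treat the steps of a QNM as learning vectors for the metric matrix, and they attribute the advantage of BFGS to the greater orthogonality of these vectors. Their main result [16] (Theorem 9) compares the two updates after one step on a strictly convex quadratic function. Its proof, which is the only proof of the complete statement known to us, occupies Equations (82)–(104) of that paper. It computes both directions by successive substitutions, bounds their ratio by a contradiction argument involving a matrix square root, and finds the traces entry by entry in an adapted basis.

This paper replaces those three calculations with one observation: the projection along the step annihilates the product of the metric matrix and the gradient. This identity gives the BFGS direction at once. The Pythagorean theorem then gives the DFP factor together with both of its strict bounds. The argument uses no result of [16].

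The theorem and the splitting of the residual are due to [16], and the product form of the BFGS update is standard [1]. Our Pythagorean relation is the familiar exact-search identity from the theory of the DFP method [17]. The contribution is the short derivation of the whole theorem from these ingredients.

Section 2 recalls the updating formulas, and Section 3 writes them in terms of a projection. The theorem is proved in Section 4. Section 5 gives two extensions, Section 6 contains an example, and Section 7 concludes the paper.

## 2. Matrix Updating Formulas in Quasi-Newton Methods

Let $f$ be a differentiable function on $\mathbb R^n$. We write $\langle\cdot,\cdot\rangle$ for the scalar product and $H>0$ for a symmetric positive definite matrix. Given $H>0$ and a point $x$ with $\nabla f(x)\ne0$, a QNM computes

$$x^+=x+\beta s,\qquad s=-H\nabla f(x),\qquad \beta>0, \tag{1}$$

$$\Delta x=x^+-x,\qquad y=\nabla f(x^+)-\nabla f(x). \tag{2}$$

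Suppose that $\langle\Delta x,y\rangle>0$. The two updates are

$$H^+_{BFGS}=\Big(I-\frac{\Delta x\,y^T}{\langle\Delta x,y\rangle}\Big)H\Big(I-\frac{y\,\Delta x^T}{\langle\Delta x,y\rangle}\Big)+\frac{\Delta x\,\Delta x^T}{\langle\Delta x,y\rangle}, \tag{3}$$

$$H^+_{DFP}=H^+_{BFGS}-uu^T,\qquad u=\langle y,Hy\rangle^{1/2}\Big[\frac{\Delta x}{\langle\Delta x,y\rangle}-\frac{Hy}{\langle y,Hy\rangle}\Big]. \tag{4}$$

Formula (4) is the form of DFP used in [16]. Multiplying out gives the usual expression $H+\Delta x\,\Delta x^T/\langle\Delta x,y\rangle-Hyy^TH/\langle y,Hy\rangle$. For either update, the next descent direction is $s^+=-H^+\nabla f(x^+)$.

## 3. Projection Form of the Updates on Quadratic Functions

Take $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$ with $A>0$, and choose a square matrix $V$ with $V^TV=A$. Under the substitution $\hat x=Vx$, $\hat H=VHV^T$, steps are multiplied by $V$ and gradients by $V^{-T}$. The scalars in (3) and (4) are unchanged, so each $H^+$ becomes $VH^+V^T$. The Hessian becomes the identity, and orthogonality in the new coordinates means $A$-conjugacy in the old ones.

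As in [16], we work in the new coordinates, and we omit the hats:

$$f(x)=\tfrac12\|r\|^2,\qquad r=x-x^*=\nabla f(x). \tag{5}$$

Split $r$ into its components along and orthogonal to the search line:

$$r=z+w,\qquad z=\frac{\langle r,Hr\rangle}{\langle Hr,Hr\rangle}\,Hr\ne0,\qquad \langle z,w\rangle=0. \tag{6}$$

With $\gamma=\beta\langle Hr,Hr\rangle/\langle r,Hr\rangle>0$, the step (1) reads

$$\Delta x=y=-\gamma z,\qquad r^+=(1-\gamma)z+w. \tag{7}$$

The line search is exact when $\gamma=1$. The function decreases when $0<\gamma<2$, which is the range considered in [16].

Let $P=I-zz^T/\langle z,z\rangle$ be the orthogonal projection onto $z^\perp$. Substituting (7) into (3) and (4) gives

$$H^+_{BFGS}=PHP+I-P,\qquad H^+_{DFP}=H^+_{BFGS}-vv^T, \tag{8}$$

where

$$v=-u=\langle z,Hz\rangle^{1/2}\Big[\frac{z}{\langle z,z\rangle}-\frac{Hz}{\langle z,Hz\rangle}\Big]. \tag{9}$$

The vector $v$ vanishes exactly when $z$, or equivalently $r$, is an eigenvector of $H$. In that case the two updates coincide.

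The trace of a matrix $M$ on $z^\perp$ is $\operatorname{sp}_{\perp z}(M)=\sum_i\langle e_i,Me_i\rangle$, where the $e_i$ form any orthonormal basis of $z^\perp$.

## 4. Comparison of the BFGS and DFP Updates

**Theorem 1** ([16], Theorem 9)**.** *Let a step (7) be made on the function (5), with $H>0$, $r\ne0$, and $\gamma>0$. Assume that $v\neq0$. Then the following hold.*

*1. The new descent directions are given by*

$$-s^+_{BFGS}=H^+_{BFGS}\,r^+=(1-\gamma)z+\langle z,Hz\rangle^{1/2}v, \tag{10}$$

$$-s^+_{DFP}=H^+_{DFP}\,r^+=(1-\gamma)z+q\,\langle z,Hz\rangle^{1/2}v, \tag{11}$$

*where*

$$0<q=\frac{\langle Hr,Hr\rangle^2}{\langle r,Hr\rangle\langle H^2r,Hr\rangle}<1. \tag{12}$$

*2. The squared cosines of their angles with the previous direction satisfy*

$$\frac{\langle s^+_{BFGS},z\rangle^2}{\|z\|^2\|s^+_{BFGS}\|^2}\le\frac{\langle s^+_{DFP},z\rangle^2}{\|z\|^2\|s^+_{DFP}\|^2}, \tag{13}$$

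*with equality if and only if $\gamma=1$.*

*3. The traces on $z^\perp$ satisfy*

$$\operatorname{sp}_{\perp z}(H^+_{BFGS})=\operatorname{sp}_{\perp z}(H), \tag{14}$$

$$\operatorname{sp}_{\perp z}(H^+_{DFP})=\operatorname{sp}_{\perp z}(H)-\frac{\langle v,Hz\rangle^2}{\langle v,v\rangle\langle z,Hz\rangle}<\operatorname{sp}_{\perp z}(H). \tag{15}$$

**Proof of Theorem 1.** Put $a=\langle z,Hz\rangle$ and $p=a^{1/2}v$. By (9), $p=-PHz$, so $p$ is a nonzero vector orthogonal to $z$. Since $Hr$ is parallel to $z$, we have $PH(z+w)=0$, that is,

$$PHw=p. \tag{16}$$

In particular, $w\ne0$ and $\langle p,w\rangle=\langle w,Hw\rangle$. Since $z=r-w$ and $\langle Hr,w\rangle=0$, the Pythagorean theorem gives

$$a=\langle r,Hr\rangle+\langle w,Hw\rangle. \tag{17}$$

*Statement 1.* Both matrices in (8) fix $z$. By (16) and (17),

$$H^+_{BFGS}\,w=p,\qquad H^+_{DFP}\,w=p-\frac{\langle p,w\rangle}{a}\,p=qp,\qquad q:=\frac{\langle r,Hr\rangle}{a}.$$

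As $r^+=(1-\gamma)z+w$, this proves (10) and (11). Both terms on the right of (17) are positive, so $0<q<1$. Inserting $z$ from (6) into $a$ gives the expression in (12).

*Statement 2.* Since $p\perp z$, the two sides of (13) are the values of

$$\frac{(1-\gamma)^2\|z\|^2}{(1-\gamma)^2\|z\|^2+t^2\|p\|^2} \tag{18}$$

at $t=1$ and $t=q<1$. For $t>0$, this expression is zero if $\gamma=1$ and is strictly decreasing in $t$ otherwise.

*Statement 3.* By (8), $H^+_{BFGS}$ and $H$ have the same quadratic form on $z^\perp$, which gives (14). Since $v\in z^\perp$, subtracting $vv^T$ lowers the trace by $\|v\|^2>0$. This is the fraction in (15), because $\langle v,Hz\rangle=\langle v,PHz\rangle=-a^{1/2}\|v\|^2$. □

**Remark 1.** Formulas (10)–(15) are Formulas (76)–(81) of [16], with two necessary corrections of notation. First, the statement in [16] calls $H^+r^+$ the descent direction, whereas that direction is $-H^+r^+$. Second, our $z$ is the component denoted there by $\hat r_z$, while the letter $z$ in [16] stands for the displacement $-\gamma\hat r_z$. If the displacement is used in (9), then $\langle z,Hz\rangle^{1/2}v$ equals $-\gamma p$. The last terms of (10) and (11) must then be multiplied by $-1/\gamma$, a factor absent from the printed formulas. The hypothesis $v\ne0$ and Formulas (12)–(15) are unaffected by rescaling $z$.

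The proof supports three observations.

1. Both updates give the new direction the same component along the old step. DFP shortens the orthogonal component by the factor $q$, and this alone causes (13).
2. For $\gamma=1$, the two directions are parallel, in agreement with [8,9]. By (17), their length ratio is $q=\langle r,Hr\rangle/(\langle r,Hr\rangle+\langle w,Hw\rangle)$, which has the form known for exact searches [11].
3. The factor $q$ does not depend on the step length. Its reciprocal is the quantity $\langle y,Hy\rangle\langle\Delta x,H^{-1}\Delta x\rangle/\langle\Delta x,y\rangle^2$ from the theory of the Broyden family [1] (Section 6.3).

## 5. Extensions to the Broyden Family and to Non-Quadratic Functions

Write the Broyden family as $H^+_\theta=(1-\theta)H^+_{BFGS}+\theta H^+_{DFP}$. Its convex part corresponds to $0\le\theta\le1$.

**Corollary 1.** *Under the assumptions of Theorem 1, for every real $\theta$,*

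$$H^+_\theta r^+=(1-\gamma)z+\big(1-\theta(1-q)\big)\langle z,Hz\rangle^{1/2}v,\qquad \operatorname{sp}_{\perp z}(H^+_\theta)=\operatorname{sp}_{\perp z}(H)-\theta\|v\|^2. \tag{19}$$

*If $\gamma\ne1$, the squared cosine of the angle between $H_\theta^+r^+$ and $z$ increases strictly with $\theta$ for $\theta<1/(1-q)$. Within the convex family, it is then smallest for BFGS and largest for DFP.*

**Proof of Corollary 1.** The equalities (19) are affine combinations of (10), (11) and of (14), (15). The squared cosine is (18) with $t=1-\theta(1-q)$, which is positive and strictly decreasing in $\theta$ on the stated range. □

Because Theorem 1 allows every $\gamma>0$, it also applies to non-quadratic functions. Whenever $\langle\Delta x,y\rangle>0$, there is a matrix $A>0$ with $A\Delta x=y$. One choice is $A=I-\Delta x\,\Delta x^T/\|\Delta x\|^2+yy^T/\langle\Delta x,y\rangle$.

**Corollary 2.** *Let $f$ be differentiable, and let a step (1) with $H>0$ satisfy $\langle\Delta x,y\rangle>0$ and $u\ne0$. Choose any $A=V^TV>0$ with $V$ square and $A\Delta x=y$. Then the conclusions of Theorem 1 hold in the coordinates $\hat x=Vx$, with $r=V^{-T}\nabla f(x)$ and $r^+=V^{-T}\nabla f(x^+)$. In the original coordinates, (13) becomes*

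$$\frac{\langle s^+_{BFGS},y\rangle^2}{\langle s^+_{BFGS},As^+_{BFGS}\rangle}\le\frac{\langle s^+_{DFP},y\rangle^2}{\langle s^+_{DFP},As^+_{DFP}\rangle}. \tag{20}$$

**Proof of Corollary 2.** A quadratic function with Hessian $A$ and gradient $\nabla f(x)$ at $x$ has gradient $\nabla f(x)+A\Delta x=\nabla f(x^+)$ at $x^+$. It therefore produces the same step, updates, and new directions as $f$. Apply Theorem 1 to this function, noting that $v=-Vu\ne0$. □

## 6. Numerical Illustration

Take the function (5) with $n=2$ and

$$H=\begin{pmatrix}1&b\\ b&b\end{pmatrix},\qquad r=\begin{pmatrix}1\\-1\end{pmatrix},\qquad 0<b<1.$$

Then $z=(1,0)^T$, $r^+=(1-\gamma,-1)^T$, and $q=1-b$. The updated matrices are

$$H^+_{BFGS}=\operatorname{diag}(1,\,b),\qquad H^+_{DFP}=\operatorname{diag}(1,\,b(1-b)).$$

Table 1 lists the quantities of Theorem 1 for a step that is 10% shorter than the exact one.

**Table 1.** Squared cosines in (13) and traces on $z^\perp$ for $\gamma=0.9$.

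| $b$ | $q$ | $\cos^2$, BFGS | $\cos^2$, DFP | Trace, BFGS | Trace, DFP |
|---|---|---|---|---|---|
| 0.5 | 0.5 | 0.0385 | 0.1379 | 0.5 | 0.25 |
| 0.9 | 0.1 | 0.0122 | 0.5525 | 0.9 | 0.09 |
| 0.99 | 0.01 | 0.0101 | 0.9903 | 0.99 | 0.0099 |

The factor $q$ takes every value in $(0,1)$, so the bounds in (12) are sharp. For fixed $\gamma\ne1$ and $b\to1$, the squared cosine tends to $1$ for DFP and to $(1-\gamma)^2/(1+(1-\gamma)^2)$ for BFGS. A small line search error can thus leave the DFP direction almost parallel to the previous step while the BFGS direction is almost orthogonal to it.

## 7. Conclusions

All three parts of the comparison theorem of Krutikov et al. follow from the projection form (8) and the two relations (16) and (17). The proof covers every positive step length and identifies the equality case of the angle estimate. It also gives the corresponding results for the Broyden family and for steps of positive curvature on differentiable functions.

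Like the original theorem, these results compare updates made from a common point and a common matrix. They do not compare the complete trajectories or the convergence rates of the two methods.
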